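\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\wt}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\dr}{\triangle\mathbf{r}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\DeclareMathOperator{\LAT}{LAT}
\DeclareMathOperator{\fr}{frac}

\begin{document}
\title{A Partial-Fraction Proof of the Exact and Robust Multidimensional Chinese Remainder Theorems (MD-CRT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multidimensional Chinese remainder theorem (MD-CRT) of Xiao, Xia, and Wang recovers an integer vector from its remainders modulo nonsingular integer matrices, provided that the vector lies in the fundamental parallelepiped of a least common right multiple (lcrm) of the moduli. Their robust MD-CRT concerns moduli that consist of a common left factor and pairwise commutative and coprime cofactors. For a vector in a prescribed range, it tolerates remainder errors below a quarter of the minimum distance of the lattice of the common factor. In this paper we give a short, self-contained proof of both theorems. It rests on one identity, obtained from the Euclidean algorithm: the inverse of an lcrm is a sum of partial fractions whose denominators are the moduli. The identity yields a one-line reconstruction formula for arbitrary nonsingular integer moduli, which is a matrix form of a formula of Ore. The robust theorem, including its necessary and sufficient condition, then follows without case distinctions. The same proof covers the later extension to general integer moduli, and the version based on the Smith normal form follows by a change of norm.
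\end{abstract}

\section{Introduction}
The Chinese remainder theorem (CRT) recovers a nonnegative integer below the least common multiple of several moduli from its remainders. When the remainders are measured, as in phase unwrapping or undersampled frequency estimation, they carry errors. The robust CRT \cite{XW,WX} uses a common factor of the moduli to find the quotients exactly in spite of small errors, so that the errors are not amplified.

In the multidimensional (MD) setting, the unknown is an integer vector and the moduli $\B M_1,\dots,\B M_L$ are nonsingular integer matrices. Certain simultaneously diagonalizable moduli were treated in \cite{GM,LPV}. Xiao, Xia, and Wang \cite{XXW} proved the MD-CRT for arbitrary moduli. They also proved the robust MD-CRT for moduli $\B M_i=\B M\Gam_i$ with pairwise commutative and coprime $\Gam_i$'s. Xiao, Huo, and Xia \cite{XHX} later removed this restriction, and the recent multi-stage framework of Guo and Xia \cite{GX} takes these results as its starting point.

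The proofs in \cite{XXW} have three layers. The first merges the congruences two at a time. Each merge needs a greatest common left divisor (gcld), a Bezout relation computed from a Smith normal form, and a new least common right multiple (lcrm), and uniqueness is proved afterwards. The second layer treats commutative and coprime moduli, using a theorem quoted from \cite{CV1} and further lemmas on coprime products and lcrm's. The third proves the robust theorem, with two cases for the necessity of its condition. The shortest proof that we know, in \cite{XHX}, quotes the first layer and keeps the two cases. The second layer is still needed to deduce from it the explicit range in \cite{XXW}.

In this paper, we replace the first two layers by the identity
\begin{equation}\label{pf}
\B R^{-1}=\B X_1\B M_1^{-1}+\cdots+\B X_L\B M_L^{-1},
\end{equation}
where $\B R$ is an lcrm of the moduli and the $\B X_i$'s are integer matrices. The $i$-th remainder of $\B m$ reveals $\B M_i^{-1}\B m$ up to an integer vector. By (\ref{pf}), the remainders therefore reveal $\B R^{-1}\B m$ up to an integer vector, and this is the MD-CRT. Uniqueness and reconstruction are obtained together, with no merging of congruences and no Smith normal form. The resulting formula holds for all nonsingular integer moduli, whereas the closed formulae for the MD-CRT in \cite{XXW,XHX} require special moduli. In the third layer, we drop the two cases by observing that the last step of the algorithm can be undone. We thus obtain Theorems 1, 3, and 4 of \cite{XXW}, with their ranges and constants and for every norm. The only tool is integer row reduction, and all auxiliary facts are proved in the Appendix.

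Several ingredients are due to others. In one dimension our formula is that of Ore \cite{Ore}. Identity (\ref{pf}) expresses the standard fact that the dual of an intersection of full-rank integer lattices is the sum of their duals \cite{Mic}. For two moduli, it also amounts to the right coprimeness of the cofactors of an lcrm; see \cite{Mac,CV2}. Rounding remainder differences to a lattice, the triangle-inequality estimates, and the final averaging come from \cite{WX,XXW}. Solving for $\B M_1\B n_1$ instead of the quotient $\B n_1$ comes from \cite{XHX}. Our contribution is the matrix reconstruction formula, which we have not found in the MD-CRT literature, and the shorter proofs. The error bounds are the known ones.

Section \ref{sec2} fixes the terminology. Section \ref{sec3} proves the MD-CRT, and Section \ref{sec4} proves the robust MD-CRT. Section \ref{sec5} works through a robust reconstruction, and Section \ref{sec6} concludes.

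\textit{Notations}: Bold capitals are $D\times D$ matrices unless another size is given, and bold lowercase letters are column vectors of length $D$. The floor $\lfloor\B x\rfloor$ is taken entrywise, and $\fr(\B x)=\B x-\lfloor\B x\rfloor\in[0,1)^D$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^D$. There are $L\geq2$ moduli, and $i$ runs over $1,\dots,L$ when no range is stated.

\section{Preliminaries}\label{sec2}
We use the terminology of \cite{XXW}. All matrices in the following list are nonsingular integer matrices.

\begin{itemize}
\item[i)] \textit{Unimodular matrix}: $\B U$ is unimodular if $\B U^{-1}$ is an integer matrix, or equivalently $|\det\B U|=1$.
\item[ii)] \textit{Divisor and multiple}: If $\B A^{-1}\B C$ is an integer matrix, then $\B A$ is a left divisor of $\B C$, and $\B C$ is a right multiple of $\B A$. If $\B C\B A^{-1}$ is an integer matrix, then $\B A$ is a right divisor of $\B C$.
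\item[iii)] \textit{Lcrm}: An lcrm of several matrices is a common right multiple (crm) that is a left divisor of every crm.
\item[iv)] \textit{Coprimeness}: Two matrices are right (left) coprime if all their common right (left) divisors are unimodular.
\item[v)] \textit{Lattice}: We put $\LAT(\B A)=\B A\Z^D$. Its minimum distance $\lambda_{\LAT(\B A)}$ is the least norm of its nonzero points. We write $\B a\equiv\B b\bmod\B A$ if $\B a-\B b\in\LAT(\B A)$.
\item[vi)] \textit{Division}: We put $\N(\B A)=\Z^D\cap\B A[0,1)^D$. Each $\B m\in\Z^D$ is uniquely $\B A\B n+\B r$ with $\B n\in\Z^D$ and $\B r\in\N(\B A)$. Here $\B n=\lfloor\B A^{-1}\B m\rfloor$ is the folding vector and $\B r$ is the remainder.
\end{itemize}

The set $\N(\B A)$ has $|\det\B A|$ elements. This count and the next proposition are classical \cite{Mac}, and both are proved in Appendix \ref{apA}.

\begin{proposition}[Row reduction]\label{row}
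For nonsingular rational matrices $\B A_1,\dots,\B A_L$, the Euclidean algorithm produces a nonsingular matrix $\B H$ and integer matrices $\B Y_i,\B Q_i$ with
\begin{equation}
\B H=\sum_i\B Y_i\B A_i\quad\text{and}\quad\B A_i=\B Q_i\B H\ \text{ for all }i.
\end{equation}
\end{proposition}

For two right coprime integer matrices $\B A$ and $\B B$, this $\B H$ is a common right divisor and hence unimodular. Left multiplication by $\B H^{-1}$ gives integer matrices $\B P,\B Q$ with
\begin{equation}\label{bez}
\B P\B A+\B Q\B B=\B I.
\end{equation}

\begin{remark}\label{sides}
For commuting matrices, \cite{XXW} says ``coprime'' without naming a side, since the two notions then agree \cite{CV1}. We use only (\ref{bez}). So that either reading is covered without that citation, Appendix \ref{apB} derives (\ref{bez}) for commuting left coprime matrices as well.
\end{remark}

\section{MD-CRT for Integer Vectors}\label{sec3}
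We first recall the scalar formula that serves as our model. It is not used in the proofs.

\begin{proposition}[CRT for integers \cite{Ore}]
Let $R$ be the least common multiple of positive integers $M_1,\dots,M_L$. There are integers $x_i$ with $\sum_i x_iR/M_i=1$. If $m\equiv r_i\bmod M_i$ for all $i$, then $m\equiv\sum_i x_i(R/M_i)r_i\bmod R$.
\end{proposition}

The condition on the $x_i$'s reads $1/R=\sum_i x_i/M_i$. In this form it carries over to noncommuting matrices.

\begin{theorem}[MD-CRT for integer vectors]\label{exact}
Let $\B M_1,\dots,\B M_L$ be nonsingular integer matrices, and let $\B R$ be any lcrm of them. Then integer matrices $\B X_i$ satisfying (\ref{pf}) exist and can be computed by one row reduction. For any such $\B X_i$'s, if $\B m\in\N(\B R)$ and $\B a_i\equiv\B m\bmod\B M_i$ for all $i$, then
\begin{equation}\label{formula}
\B m=\B R\,\fr\Big(\sum_i\B X_i\B M_i^{-1}\B a_i\Big).
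\end{equation}
In particular, $\B m$ is uniquely reconstructed from its remainders.
\end{theorem}
\begin{IEEEproof}
Apply Proposition \ref{row} to $\B A_i=\B M_i^{-1}$. Then $\B H^{-1}=\B M_i\B Q_i$ for all $i$, so $\B H^{-1}$ is a crm of the moduli. Hence $\B K=\B R^{-1}\B H^{-1}$ is an integer matrix, and
\[
\B R^{-1}=\B K\B H=\sum_i(\B K\B Y_i)\B M_i^{-1},
\]
which is (\ref{pf}). Next, (\ref{pf}) gives
\[
\B R^{-1}\B m-\sum_i\B X_i\B M_i^{-1}\B a_i=\sum_i\B X_i\B M_i^{-1}(\B m-\B a_i)\in\Z^D.
\]
Since $\B R^{-1}\B m\in[0,1)^D$, formula (\ref{formula}) follows.
\end{IEEEproof}

This proves \cite[Theorem 1]{XXW}. The weights $\B R\B X_i\B M_i^{-1}$ need not be integer matrices, unlike those in the closed formulae of \cite{XXW}. This freedom is what allows arbitrary moduli.

\begin{remark}\label{converse}
Conversely, a crm $\B R$ that satisfies (\ref{pf}) with integer $\B X_i$'s is an lcrm, because $\B R^{-1}\B C=\sum_i\B X_i(\B M_i^{-1}\B C)$ is an integer matrix for every crm $\B C$. In particular, $\B H^{-1}$ above is an lcrm, so the same row reduction also finds one.
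\end{remark}

We now turn to the moduli of the robust theorem in \cite{XXW}:
\begin{equation}\label{special}
\B M_i=\B M\Gam_i,\qquad\Gam\triangleq\Gam_1\Gam_2\cdots\Gam_L,
\end{equation}
where $\B M$ and the $\Gam_i$'s are nonsingular integer matrices, and the $\Gam_i$'s are pairwise commutative and coprime. Here (\ref{pf}) is the ordinary partial-fraction expansion of a product.

\begin{lemma}\label{product}
For the moduli (\ref{special}) and any unimodular $\B U_1$, the matrix $\B R=\B M\Gam\B U_1$ is an lcrm. Moreover, for arbitrary integer vectors $\B a_i$, exactly one $\bm\chi\in\N(\Gam\B U_1)$ satisfies $\bm\chi\equiv\B a_i\bmod\Gam_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{apC}.
\end{IEEEproof}

\begin{example}
Take $\B M=\mat2345$, $\Gam_1=\mat4{-1}{-1}4$, $\Gam_2=\mat7447$, and $\Gam_3=\mat{-2}66{-2}$, so that $\B R=\B M\Gam=\mat{390}{270}{654}{534}$. Let the remainders be $(5,9)^T$, $(27,49)^T$, and $(3,7)^T$. This is Case ii) of \cite[Example 1]{XXW}, which is solved there by two merges. With $\B J=\mat0110=\B J^{-1}$, we have
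\[
-\Gam_2\Gam_3+\Gam_1\Gam_3+\Gam_1\Gam_2=\B J,
\]
and hence $\B R^{-1}=\B J(-\B M_1^{-1}+\B M_2^{-1}+\B M_3^{-1})$. The vectors $\B M_i^{-1}\B r_i$ are $(\frac13,\frac13)^T$, $(\frac23,\frac13)^T$, and $(0,\frac12)^T$. Thus (\ref{formula}) gives $\B m=\B R\,(\frac12,\frac13)^T=(285,505)^T$.
\end{example}

\section{Robust MD-CRT for Integer Vectors}\label{sec4}
For positive integer moduli $M\Gamma_i$ with pairwise coprime $\Gamma_i$'s, the quotients of an integer in $[0,M\Gamma_1\cdots\Gamma_L)$ can be found exactly when all remainder errors have magnitude below $M/4$ \cite{WX}. We prove the MD counterpart for arbitrary moduli first, since this takes no extra work, and then specialize to (\ref{special}).

Write $\B m=\B M_i\B n_i+\B r_i$ for the divisions of $\B m\in\Z^D$ by the moduli. We observe $\wt r_i=\B r_i+\dr_i$, where $\dr_i\in\mathbb R^D$, and we put $\B e_i=\dr_i-\dr_1$. For $i\geq2$, let $\B G_i$ be any common left divisor of $\B M_1$ and $\B M_i$. Fix an lcrm $\B R$ and integer matrices $\B X_i$ satisfying (\ref{pf}). Algorithm \ref{alg} then estimates the folding vectors.

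\begin{algorithm}[!t]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Put $\B v_1=\B 0$. For $i\geq2$, choose a point $\B v_i$ of $\LAT(\B G_i)$ closest to $\wt r_i-\wt r_1$.
\STATE Put $\B z=\B R\,\fr\big(\sum_i\B X_i\B M_i^{-1}\B v_i\big)$.
\STATE Return $\wt n_i=\B M_i^{-1}(\B z-\B v_i)$ for all $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Robust MD-CRT for general moduli]\label{robust}
Let the moduli be nonsingular integer matrices, and suppose that $\B M_1\B n_1\in\N(\B R)$. For $i\geq2$, the vector $\bm\theta_i\triangleq\B v_i-(\B r_i-\B r_1)$ is a point of $\LAT(\B G_i)$ closest to $\B e_i$. Algorithm \ref{alg} returns $\wt n_i=\B n_i$ for all $i$ if and only if
\begin{equation}\label{iff}
\bm\theta_i=\B 0\quad\text{for }2\leq i\leq L.
\end{equation}
It does so for every way of breaking ties in Step 1 if and only if $\B 0$ is the only point of $\LAT(\B G_i)$ closest to $\B e_i$, for each $i\geq2$. Either of the following is sufficient for this.
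\begin{enumerate}
\item \textit{Condition 1}: $\|\B e_i\|<\lambda_{\LAT(\B G_i)}/2$ for all $i\geq2$.
\item \textit{Condition 2}: $\|\dr_i\|\leq\tau$ for all $i$, where $\tau<\min_{j\geq2}\lambda_{\LAT(\B G_j)}/4$.
\end{enumerate}
Whenever (\ref{iff}) holds, $\wt m=\frac1L\sum_i(\B M_i\wt n_i+\wt r_i)$ satisfies $\|\wt m-\B m\|\leq\max_i\|\dr_i\|$.
\end{theorem}
\begin{IEEEproof}
For all $i$ we have
\begin{equation}\label{diff}
\B r_i-\B r_1=\B M_1\B n_1-\B M_i\B n_i.
\end{equation}
For $i\geq2$ this vector lies in $\LAT(\B G_i)$. Subtracting it therefore maps the lattice points closest to $\wt r_i-\wt r_1$ bijectively onto those closest to $\B e_i$. This proves the first assertion, and it reduces the assertion about ties to criterion (\ref{iff}).

If (\ref{iff}) holds, then $\B v_i=\B M_1\B n_1-\B M_i\B n_i$, so $\B v_i\equiv\B M_1\B n_1\bmod\B M_i$ for all $i$. Theorem \ref{exact} gives $\B z=\B M_1\B n_1$, and Step 3 returns $\B n_i$. Conversely, Step 3 always gives $\B v_i=\B M_1\wt n_1-\B M_i\wt n_i$. If the output is correct, comparison with (\ref{diff}) yields (\ref{iff}).

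Under Condition 1, every nonzero $\bm\theta\in\LAT(\B G_i)$ satisfies
\[
\|\bm\theta-\B e_i\|\geq\lambda_{\LAT(\B G_i)}-\|\B e_i\|>\|\B e_i\|,
\]
so $\B 0$ is the only closest point. Condition 2 implies Condition 1, since $\|\B e_i\|\leq2\tau$. Finally, a correct output gives
\begin{equation}\label{avg}
\wt m-\B m=\frac1L\sum_i\dr_i,
\end{equation}
and the error bound follows.
\end{IEEEproof}

With $\B G_i$ a gcld of $\B M_1$ and $\B M_i$, these are the range and the conditions of \cite[Lemma 1]{XHX}.

For the moduli (\ref{special}), the range in \cite{XXW} is
\begin{equation}
\mathcal A_1=\{\B m\in\Z^D\mid\lfloor\B M_1^{-1}\B m\rfloor\in\N(\Gam_2\cdots\Gam_L\B U_1)\},
\end{equation}
where $\B U_1$ is any fixed unimodular matrix. The necessary and sufficient condition there refers to a particular procedure, \cite[Algorithm 1]{XXW}, which we call Procedure I. It performs our Step 1 with $\B G_i=\B M$, finds $\bm\chi\in\N(\Gam\B U_1)$ with
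\begin{equation}\label{chi}
\bm\chi\equiv\B M^{-1}\B v_i\bmod\Gam_i\quad\text{for all }i,
\end{equation}
and returns the vectors $\Gam_i^{-1}(\bm\chi-\B M^{-1}\B v_i)$.

\begin{theorem}[Robust MD-CRT of {\cite[Theorem 3]{XXW}}]\label{main}
Let the moduli be given by (\ref{special}), and let $\B m\in\mathcal A_1$. All conclusions of Theorem \ref{robust} hold for Procedure I, with $\B G_i=\B M$. In particular, it finds all the folding vectors if and only if (\ref{iff}) holds. It suffices that $\|\B e_i\|<\lambda_{\LAT(\B M)}/2$ for all $i\geq2$. It also suffices that $\|\dr_i\|\leq\tau<\lambda_{\LAT(\B M)}/4$ for all $i$, and then $\|\wt m-\B m\|\leq\tau$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{product}, $\B R=\B M\Gam\B U_1$ is an lcrm, and $\bm\chi$ exists and is unique for every input. Since $\B R=\B M_1\Gam_2\cdots\Gam_L\B U_1$, the hypothesis $\B m\in\mathcal A_1$ says that $\B M_1\B n_1\in\N(\B R)$. Also $\B M\bm\chi\in\N(\B R)$, and $\B M\bm\chi\equiv\B v_i\bmod\B M_i$ by (\ref{chi}). Theorem \ref{exact} gives $\B M\bm\chi=\B z$. Thus Procedure I and Algorithm \ref{alg} always return the same vectors, and Theorem \ref{robust} applies.
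\end{IEEEproof}

\begin{remark}
In \cite{XXW}, ranges $\mathcal A_j$ are defined in the same way for every $j$, and $\B m\in\bigcup_j\mathcal A_j$ is assumed, after relabeling, to lie in $\mathcal A_1$. The same relabeling applies here. In both treatments the algorithm is given an index $j$ with $\B m\in\mathcal A_j$. This cannot be avoided when the ranges differ, because any $\B m\notin\mathcal A_1$ has the same remainders as $\B m-\B R\lfloor\B R^{-1}\B M_1\B n_1\rfloor\in\mathcal A_1$.
\end{remark}

The second robust theorem in \cite{XXW} starts from the Smith normal form $\B U\B M\B V=\Lam$, with $\B U$ and $\B V$ unimodular. It concerns \cite[Algorithm 2]{XXW}, which we call Procedure II. This procedure puts $\B p_1=\B 0$ and, for $i\geq2$, chooses a point $\B p_i$ of $\LAT(\Lam)$ closest to $\B U(\wt r_i-\wt r_1)$. It then finds $\bm\psi\in\N(\B V^{-1}\Gam\B U_1)$ with
\[
\bm\psi\equiv\Lam^{-1}\B p_i\bmod\B V^{-1}\Gam_i\quad\text{for all }i,
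\]
and returns the vectors $\Gam_i^{-1}\B V(\bm\psi-\Lam^{-1}\B p_i)$. It turns out to be Procedure I in another norm.

\begin{corollary}[{\cite[Theorem 4]{XXW}}]\label{smith}
Let the moduli be given by (\ref{special}), and let $\B m\in\mathcal A_1$. For $i\geq2$, the vector $\bm\vartheta_i\triangleq\B p_i-\B U(\B r_i-\B r_1)$ is a point of $\LAT(\Lam)$ closest to $\B U\B e_i$. Procedure II finds all the folding vectors if and only if $\bm\vartheta_i=\B 0$ for all $i\geq2$. It suffices that $\|\B U\B e_i\|<\lambda_{\LAT(\Lam)}/2$ for all $i\geq2$. It also suffices that
\begin{equation}\label{smithbound}
\|\dr_i\|\leq\tau<\frac{\lambda_{\LAT(\Lam)}}{4\|\B U\|_*}\quad\text{for all }i,
\end{equation}
where $\|\cdot\|_*$ is the operator norm induced by $\|\cdot\|$. A correct output gives $\|\wt m-\B m\|\leq\max_i\|\dr_i\|$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{apD}.
\end{IEEEproof}

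\section{Numerical Illustration}\label{sec5}
We run Algorithm \ref{alg} by hand on data from the simulations in \cite{XXW}: $\B M=\mat{48}{17}{8}{46}$, $\Gam_1=\mat1331$, $\Gam_2=\mat3443$, $\B U_1=\B I$, and $\B m=(1645,1373)^T\in\mathcal A_1$. The remainders are $\B r_1=(85,77)^T$ and $\B r_2=(280,239)^T$. In the Euclidean norm, $\lambda_{\LAT(\B M)}/4=\sqrt{148}$. The errors $\dr_1=(8,-9)^T$ and $\dr_2=(-10,5)^T$ thus meet Condition 2 with $\B G_2=\B M$ and $\tau=\sqrt{145}$.

Since $-\Gam_2+\mat1111\Gam_1=\B I$, identity (\ref{pf}) holds for $\B R=\B M\Gam$ with $\B X_1=-\B I$ and $\B X_2=\mat1111$. Step 1 rounds $\wt r_2-\wt r_1=(177,176)^T$ to $\B v_2=(195,162)^T$. As $\B M_2^{-1}\B v_2=(\frac37,\frac37)^T$, Step 2 gives
\[
\B z=\B R\,(\tfrac67,\tfrac67)^T=(1560,1296)^T.
\]
Step 3 returns the correct folding vectors $(6,6)^T$ and $(3,3)^T$. The estimate is $\wt m=(1644,1371)^T$, with error $\sqrt5$.

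\section{Conclusion}\label{sec6}
One row reduction of the inverses of nonsingular integer moduli expands the inverse of an lcrm $\B R$ into partial fractions. Applying this expansion to a vector in $\N(\B R)$ and taking fractional parts proves the MD-CRT and gives a closed formula. Applying the formula to rounded remainder differences proves both robust theorems of \cite{XXW} and their extension to general integer moduli in \cite{XHX}, on the ranges and under the error conditions stated there. Commutativity and coprimeness enter only to identify the lcrm as a product and to make the congruences (\ref{chi}) solvable for every input.

\appendices
\section{Proof of Proposition \ref{row} and the Size of $\N(\B A)$}\label{apA}
Stack the $\B A_i$'s into an $LD\times D$ matrix $\B S$ of rank $D$. Its entries have a common denominator, so the Euclidean algorithm can be run on the first column, by swapping rows and subtracting integer multiples of one row from another. This leaves a single nonzero entry, at the top. Repeat with the remaining rows and the next column. In the end
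\[
\B T\B S=\begin{pmatrix}\B H\\\B 0\end{pmatrix},
\]
where $\B T$ is an $LD\times LD$ unimodular matrix and $\B H$ is upper triangular of rank $D$. The $\B Y_i$'s are the blocks in the first $D$ rows of $\B T$, and the $\B Q_i$'s are the blocks in the first $D$ columns of $\B T^{-1}$.

For a nonsingular integer matrix $\B A$, the same reduction of $\B A^T$ alone gives a triangular basis $\B H^T=\B A\B T^T$ of $\LAT(\B A)$. Reducing coordinates in order shows that each class modulo $\B A$ contains exactly one integer vector whose $j$-th entry lies in $[0,|H_{jj}|)$ for every $j$. Hence there are $\prod_j|H_{jj}|=|\det\B A|$ classes, and $\N(\B A)$ contains one vector from each.

\section{Proof of the Claim in Remark \ref{sides}}\label{apB}
Let $\B A$ and $\B B$ commute and be left coprime. Applying (\ref{bez}) to their transposes gives $\B A\B P'+\B B\B Q'=\B I$ with integer $\B P',\B Q'$. Multiplication by $\B A$ is well defined on the finite set $\Z^D/\LAT(\B B)$ by commutativity, and it is onto by this relation. It is thus a permutation, and some power $\B A^k$ with $k\geq1$ acts as the identity. So $\B C=\B B^{-1}(\B A^k-\B I)$ is an integer matrix. It commutes with $\B B$, which gives $\B A^{k-1}\B A-\B C\B B=\B I$.

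\section{Proof of Lemma \ref{product}}\label{apC}
For a nonempty set $S$ of indices, let $\Gam_S=\prod_{k\in S}\Gam_k$. Given distinct $i,j\in S$, take $\B P\Gam_i+\B Q\Gam_j=\B I$ from (\ref{bez}) and multiply on the right by $\Gam_S^{-1}$:
\[
\Gam_S^{-1}=\B P\,\Gam_{S\setminus\{i\}}^{-1}+\B Q\,\Gam_{S\setminus\{j\}}^{-1}.
\]
Repeating this until single factors remain gives $\Gam^{-1}=\sum_i\B Z_i\Gam_i^{-1}$ with integer $\B Z_i$'s. Hence $\B R^{-1}=\sum_i\B U_1^{-1}\B Z_i\B M_i^{-1}$. The matrix $\B R$ is a crm by commutativity, so it is an lcrm by Remark \ref{converse}.

By the case $\B M=\B I$ and Theorem \ref{exact}, the remainder map
\[
\N(\Gam\B U_1)\longrightarrow\N(\Gam_1)\times\cdots\times\N(\Gam_L)
\]
is injective. Both sides have $|\det\Gam|$ elements, so it is bijective.

\section{Proof of Corollary \ref{smith}}\label{apD}
We have $\LAT(\Lam)=\B U\LAT(\B M)$ and $\B V\Lam^{-1}\B U=\B M^{-1}$. The substitutions $\B p_i=\B U\B v_i$ and $\bm\psi=\B V^{-1}\bm\chi$ therefore turn Procedure II into Procedure I for the norm $\|\B x\|'=\|\B U\B x\|$, with $\bm\vartheta_i=\B U\bm\theta_i$. In this norm, $\LAT(\B M)$ has minimum distance $\lambda_{\LAT(\Lam)}$, and $\|\dr_i\|'\leq\|\B U\|_*\|\dr_i\|$. Theorem \ref{main} now gives the criterion and both sufficient conditions. The error bound in the original norm follows from (\ref{avg}).

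\end{document}
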